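# Monotone block shrinkage for prediction out-of-sample: the minimax regret of selection and the number of blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a block shrinkage estimator can be selected for prediction out-of-sample in Gaussian linear regression with random design. The regressors come in a given order, the ratio of their number to the sample size $n$ stays away from 0 and 1, and the signal-to-noise ratio is bounded. A candidate retains at most $K$ consecutive blocks of regressors and shrinks later blocks at least as much as earlier ones. We show that the minimax regret of selection, measured by the log-ratio of conditional mean-squared prediction errors, has exact order $\max\{(Kn)^{-1/2},n^{-2/3}\}$. Selection thus becomes more accurate as the family grows, until $K$ is of order $n^{1/3}$. For the two-block estimators of Leeb and Senitschnig (2018), with block boundaries and shrinkage factors to be selected and no monotonicity imposed, the exact order is $n^{-1/2}$. The upper bounds allow an arbitrary unknown covariance matrix. The lower bounds hold for every rule that returns a candidate, even if the covariance matrix and the error variance are known.

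**Keywords:** block James–Stein estimator, minimax regret, model averaging, random design

**AMS subject classifications:** 62J07, 62C20, 62M20

## 1 Introduction

Leeb and Senitschnig (2018) select a two-block James–Stein estimator from a collection $\mathcal M_n$ by minimizing an estimate of its conditional mean-squared prediction error. Call the log-ratio between the errors of the selected and the best candidate the *regret*. For dimension proportional to $n$ and bounded signal-to-noise ratio, their Corollary 3 controls the regret at the scale $\sqrt{\log(n|\mathcal M_n|)/n}$, which grows with the collection. We ask how small any selection rule can make the regret, and how the answer depends on the number of blocks.

We consider Gaussian data with bounded signal-to-noise ratio and $p$ ordered regressors, where $p/n$ stays away from 0 and 1. Blocks are consecutive, and both their boundaries and their shrinkage factors are to be selected. With two blocks, the minimax regret has order $n^{-1/2}$, so only the logarithm can be removed. With at most $K$ blocks and monotone shrinkage factors, it has order
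$$
\psi_n(K)=\max\{(Kn)^{-1/2},\,n^{-2/3}\},
$$
uniformly in $K$. Enlarging the family makes the benchmark more demanding and yet reduces the regret. We also show that restricting attention to two blocks can lengthen the prediction interval by a constant factor.

The conditional approach is due to Leeb (2008, 2009) for least squares and to Huber (2013) for shrinkage without blocks. Monotone shrinkage is the same as averaging nested least-squares fits. For fixed design it is studied by Beran and Dümbgen (1998), Cavalier and Tsybakov (2001), Hansen (2007), Chen, Klusowski and Tan (2023) and Peng, Li and Yang (2023). Oracle inequalities and aggregation rates in that setting are given by Bellec (2018) and Peng (2025, 2026). For random design with $p$ proportional to $n$, Chen, Jiang and Zhang (2026) find the limiting risk of an average with given weights. Lemma A.1(i) is the finite-sample Gaussian form of their formula. Our criterion is a version of generalized cross-validation for ensembles; see Bellec et al. (2025).

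The two extreme orders are familiar from other problems. The order $n^{-1/2}$ arises in selection from non-convex classes (Lee, Bartlett and Williamson, 1998; Juditsky, Rigollet and Tsybakov, 2008), and $n^{-2/3}$ in isotonic regression (Zhang, 2002). Our main contribution is the sharp dependence on $K$ between them, which we have not found in the literature even for fixed design. It differs from the minimax rate for estimating a monotone signal that actually has $K$ steps, which increases with $K$ (Gao, Han and Zhang, 2020). The idea of producing many tied optima comes from Bartlett, Linder and Lugosi (1998). Their lower bound for quantizer design also decreases with the codebook size in low dimensions.

Section 2 introduces the candidates and an estimator of their performance. Section 3 contains the upper and lower bounds for selection, and Section 4 treats prediction intervals. All proofs are in the appendices.

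## 2 Framework

As in Leeb and Senitschnig (2018), let
$$
y=\sum_{i\ge1}x_i\beta_i+u,
$$
where $(y,x)$ is centered and jointly Gaussian and the series converges in mean square. The error $u$ is independent of $x$ and has variance $\sigma^2>0$. Every finite subvector of $x$ has a nonsingular covariance matrix. Let $\mathcal P_d$ be the class of such processes with $\operatorname{Var}(y)/\sigma^2\le d$. The training sample $(Y,X)$ consists of $n$ independent copies of $(y,x)$, and $(y^{(0)},x^{(0)})$ is a further independent copy.

Throughout, we fix $\eta\in(0,1/2]$ and $d>1$ and assume
$$
1\le K\le p\le(1-\eta)n,\qquad n\ge n_0. \tag{1}
$$
Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $\eta$ and $d$, and they may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

Let $\hat y_j$ be the least-squares predictor of $y^{(0)}$ based on $x_1,\dots,x_j$, with $\hat y_0=0$. For shrinkage factors $a\in[0,1]^p$, set $a_0=0$, $a_{p+1}=1$ and $\lambda_j=a_{j+1}-a_j$, and define
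$$
\hat y(a)=\sum_{i=1}^p(1-a_i)(\hat y_i-\hat y_{i-1})=\sum_{j=0}^p\lambda_j\hat y_j .
$$
The weights $\lambda_j$ sum to one. Let $\mathcal B_K$ contain those $a$ for which at most $K$ of $\lambda_1,\dots,\lambda_p$ are nonzero. Such a predictor shrinks at most $K$ consecutive, sequentially orthogonalized blocks, each by its own factor, and drops the remaining regressors. Let $\mathcal A_K$ contain the nondecreasing members of $\mathcal B_K$. In particular, $\mathcal A_p$ is the convex set of all nondecreasing $a$.

The estimator of Leeb and Senitschnig with blocks $\{1,\dots,j_1\}$ and $\{j_1+1,\dots,j_2\}$ gives $\hat y(a)$ for a data-dependent $a\in\mathcal B_2$. As their two tuning constants vary, the two shrinkage factors range over $[0,1]^2$.

The conditional mean-squared prediction error is
$$
\rho^2(a)=\mathbb E\big[(y^{(0)}-\hat y(a))^2\,\big|\,X,Y\big]\ \ge\ \sigma^2 .
$$
Let $M_j$ project onto the orthogonal complement of the first $j$ columns of $X$, and put $\nu=n-1$ and $\nu_j=\nu-j$. We estimate $\rho^2(a)$ by
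$$
\hat\rho^2(a)=\nu\,\Big\|\sum_{j=0}^p\frac{\lambda_j}{\nu_j}M_jY\Big\|^2 .
$$

**Theorem 1.** *Under (1), every process in $\mathcal P_d$ satisfies*
$$
\mathbb E\sup_{a\in\mathcal A_p}\Big|\frac{\hat\rho^2(a)}{\rho^2(a)}-1\Big|\le\frac{C}{\sqrt n},
\qquad
\mathbb E\sup_{a\in\mathcal B_K}\Big|\frac{\hat\rho^2(a)}{\rho^2(a)}-1\Big|\le\frac{CK^2}{\sqrt n}.
$$

We use the second bound only for fixed $K$.

## 3 Model selection

For a family $\mathcal C$ of shrinkage factors, write
$$
\operatorname{reg}(a,\mathcal C)=\log\frac{\rho^2(a)}{\min_{b\in\mathcal C}\rho^2(b)} .
$$
The benchmark is the candidate that is best for the training sample at hand. A *rule* is a measurable, possibly randomized function of $(Y,X)$. Let $\hat a_K$ be a measurable minimizer of $\hat\rho^2$ over $\mathcal A_K$. It does not require knowledge of $d$.

**Theorem 2.** *Under (1), every process in $\mathcal P_d$ satisfies*
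$$
\mathbb E\operatorname{reg}(\hat a_K,\mathcal A_K)\le C\psi_n(K).
$$

**Theorem 3.** *Assume (1) and $p\ge\eta n$. For every rule $\check a$ with values in $\mathcal A_K$, there is a process in $\mathcal P_d$, with independent standard normal regressors and $\sigma^2=1$, such that*
$$
\mathbb P\big(\operatorname{reg}(\check a,\mathcal A_K)\ge c\,\psi_n(K)\big)\ge c .
$$

The minimax expected regret therefore has exact order $\psi_n(K)$. The mechanism is as follows. Good $K$-block candidates lie within distance of order $1/K$ of the best monotone profile. Over monotone profiles at this distance, the random part of the prediction error varies by order $(Kn)^{-1/2}$. Conversely, there are processes for which the placement of the boundaries involves of order $K$ binary decisions that the data cannot resolve. Each wrong decision costs of order $K^{-3/2}n^{-1/2}$.

For a fixed number of blocks, monotonicity can be dropped. The case $K=2$ covers every way of choosing the two boundaries and the tuning constants in the estimator of Leeb and Senitschnig.

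**Corollary 4.** *Assume (1) and $p\ge\eta n$, and let the constants depend also on $K$. A minimizer of $\hat\rho^2$ over $\mathcal B_K$ has expected regret at most $Cn^{-1/2}$ relative to $\mathcal B_K$, uniformly over $\mathcal P_d$. Every rule $\check a$ with values in $\mathcal B_K$ satisfies*
$$
\sup_{\mathcal P_d}\mathbb P\big(\operatorname{reg}(\check a,\mathcal B_K)\ge cn^{-1/2}\big)\ge c .
$$

The next result shows how many blocks are needed to compete with all monotone profiles.

**Corollary 5.** *Assume (1) and $p\ge\eta n$. With the infimum taken over rules with values in $\mathcal A_K$,*
$$
\inf_{\check a}\sup_{\mathcal P_d}\mathbb E\operatorname{reg}(\check a,\mathcal A_p)\asymp\max\{K^{-2},n^{-2/3}\},
$$
*and $\hat a_K$ attains this order.*

## 4 Statistical inference

Let $Q$ be the $1-\alpha/2$ quantile of the standard normal distribution, and let $\mathcal I(a)$ be the interval $\hat y(a)\pm Q\hat\rho(a)$. The infeasible interval $\hat y(a)\pm Q\rho(a)$ has conditional coverage probability $1-\alpha$. The following bounds on coverage and length do not depend on $K$.

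**Corollary 6.** *Under (1), every process in $\mathcal P_d$ satisfies*
$$
\mathbb E\Big|\mathbb P\big(y^{(0)}\in\mathcal I(\hat a_K)\,\big|\,X,Y\big)-(1-\alpha)\Big|\le\frac{CQ}{\sqrt n},
\qquad
\mathbb E\Big|\frac{\hat\rho(\hat a_K)}{\min_{\mathcal A_K}\rho}-1\Big|\le\frac C{\sqrt n}.
$$

The feasible interval $\mathcal I(\hat a_p)$ can be shorter, by a constant factor, than every infeasible interval based on two consecutive blocks.

**Corollary 7.** *Assume (1) and $p\ge\eta n$. There is a process in $\mathcal P_d$ for which*
$$
\mathbb P\Big(\hat\rho(\hat a_p)\le(1-c)\min_{\mathcal B_2}\rho\Big)\ge1-Cn^{-1/2}.
$$

## 5 Conclusion

For ordered Gaussian regressors, with $p/n$ away from 0 and 1 and bounded signal-to-noise ratio, selection among two-block shrinkage estimators has minimax regret of order $n^{-1/2}$. Allowing $K$ monotone blocks reduces it by a factor of order $\sqrt K$, until it reaches $n^{-2/3}$. A union bound over the candidates cannot detect this gain.

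Our constants are not explicit, and the lower bounds concern rules that return a member of the stated family. We have not determined the rate for unbounded signal-to-noise ratio, or for non-monotone factors with growing $K$.

## Appendix A. Technical details for Section 2

By scaling, assume $\sigma^2=1$. Orthonormalizing the random variables $x_1,\dots,x_p$ in their given order changes neither $\hat y_j$ nor $M_j$. We may therefore write $Y=Z\gamma$, where $Z$ is an $n\times(p+1)$ standard Gaussian matrix. Its first $p$ columns are the regressors, and its last column is the standardized population residual.

Let $Z_j$ consist of the first $j$ columns and $Z_I$ of the columns in $I$. The vectors $\gamma_I$, $\gamma_{\le j}$ and $\gamma_{>j}$ are obtained from $\gamma$ by setting all other coordinates to zero. For $0\le j\le p$, put $\sigma_j^2=\|\gamma_{>j}\|^2\in[1,d]$. The vector $u_j=Z\gamma_{>j}\sim N(0,\sigma_j^2I_n)$ is independent of $Z_j$.

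Let $S=Z'Z$. Let $B_j$ be the $(p+1)\times(p+1)$ matrix with upper left block $(Z_j'Z_j)^{-1}$ and zeros elsewhere, so that $B_0=0$. The matrix $I-B_jS$ annihilates vectors supported on the first $j$ coordinates. The prediction error $y^{(0)}-\hat y_j$ has coefficient vector
$$
e_j=(I-B_jS)\gamma=\gamma_{>j}-B_jZ'u_j .
$$
Thus $\rho^2(a)=\sum_{j,k}\lambda_j\lambda_kG_{jk}$ and $\hat\rho^2(a)=\sum_{j,k}\lambda_j\lambda_k\hat G_{jk}$, where
$$
G_{jk}=e_j'e_k,\qquad \hat G_{jk}=\frac{\nu}{\nu_j\nu_k}\,Y'M_{j\vee k}Y .
$$

We now pass to coordinates in which the risk is diagonal. Set $\sigma_i^2=\sigma_p^2$ for $i>p$. For $1\le i\le\nu$, define
$$
r_i=\nu_{i-1}\sigma_{i-1}^2-\nu_i\sigma_i^2,\qquad A_i=\nu\sum_{j=0}^{(i-1)\wedge p}\frac{\lambda_j}{\nu_j}.
$$
Accents carry over, so that $\bar A$ corresponds to $\bar a$. Operations on sequences are coordinatewise. Write $\langle f\rangle=\nu^{-1}\sum_{i=1}^\nu f_i$ and $\|f\|_r^2=\langle rf^2\rangle$. Then $r_i\ge1$ and $\langle r\rangle=\sigma_0^2\le d$.

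For $0\le j\le k\le p$, put $w(j,k)=w(k,j)=\nu^{-1}\sum_{j<i\le k}r_i$. Since $r_i=\sigma_i^2+\nu_{i-1}\gamma_i^2$ for $i\le p$,
$$
(k-j)/n+\|\gamma_{(j,k]}\|^2\le Cw(j,k),\qquad w(j,k)\le d. \tag{2}
$$

**Lemma A.1.**

(i) *We have $\mathbb EG_{jk}=\Gamma_{jk}:=\nu\sigma_{j\vee k}^2/\nu_{j\wedge k}$. For fixed $a\in[0,1]^p$, we have $R(a):=\mathbb E\rho^2(a)=\|A\|_r^2$ and $\langle A\rangle=1$.*

(ii) *The affine map $a\mapsto A$ takes $\mathcal A_K$ onto the nonnegative nondecreasing sequences with mean one and at most $K$ jumps that are constant on $i>p$. These are bounded by $\nu/\nu_p$. For $i\le p$, the factor $a_i$ is the weighted average*
$$
a_i=\nu^{-1}\Big(\nu_{i-1}A_i+\sum_{1\le j<i}A_j\Big). \tag{3}
$$

(iii) *For all $a,\bar a$, we have $\nu^{-1}\sum_{i\le p}r_i|a_i-\bar a_i|\le C\|A-\bar A\|_r$ and $\|A-\bar A\|_r\le C\max_i|a_i-\bar a_i|$.*

*Proof.* (i) For $j\le k$, write $e_j=(I-B_jS)\gamma_{\le k}+\gamma_{>k}-B_jZ'u_k$. The first term is a function of $Z_k$ supported on the first $k$ coordinates. Conditioning on $Z_k$ and using $B_kSB_j=B_j$ gives
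$$
\mathbb EG_{jk}=\sigma_k^2(1+\mathbb E\operatorname{trace}B_j)=\sigma_k^2(1+j/\nu_j)=\Gamma_{jk},
$$
by the formula for the mean of an inverse Wishart matrix. The other two claims follow on interchanging sums, because $\sum_{i>k}r_i=\nu_k\sigma_k^2$ and $\sum_j\lambda_j=1$.

(ii) With $A_0=0$, we have $\lambda_j=\nu_j(A_{j+1}-A_j)/\nu$. This identifies the image, and summation by parts gives (3). The bound follows from the definition of $A$.

(iii) By (3), $|a_i-\bar a_i|\le|A_i-\bar A_i|+\langle|A-\bar A|\rangle$. The Cauchy–Schwarz inequality gives the first claim. Summation by parts in the definition of $A$ gives $\max_i|A_i-\bar A_i|\le2(\nu/\nu_p)\max_i|a_i-\bar a_i|$, which implies the second. ∎

## Appendix B. Proof of Theorem 1

We use three standard facts. With $s_{\min}$ denoting the smallest singular value,
$$
\mathbb P(\|Z\|\ge2\sqrt n+t)\le e^{-t^2/2},\qquad
\mathbb P\Big(\frac1{s_{\min}(Z)}\ge\frac{te\sqrt n}{n-p}\Big)\le t^{-(n-p)}\qquad(t\ge1); \tag{4}
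$$
see Davidson and Szarek (2001, Theorem 2.13) and Halko, Martinsson and Tropp (2011, Proposition 10.4). Further, a function $f$ of a standard Gaussian vector that lies in the Gaussian Sobolev space $W^{1,q}$ satisfies
$$
\|f-\mathbb Ef\|_{L^q}\le C_q\big\|\,\|\nabla f\|\,\big\|_{L^q}, \tag{5}
$$
with $C_q$ independent of the dimension (Pisier, 1986, Theorem 2.2).

In this appendix, $V=O(t)$ means that $\|V\|_{L^q}\le Ct$ for every fixed $q$, where $C$ and $n_0$ may depend on $q$. Such bounds can be multiplied, by Hölder's inequality. Put $U=G-\Gamma$ and $\hat U=\hat G-\Gamma$.

**Lemma B.1.** *Let $0\le j<j'\le p$, $0\le k\le p$, $I=(j,j']$ and $w=w(j,j')$. Then*
$$
U_{jk}-U_{j'k}=O(\sqrt{w/n}),\qquad \hat U_{jk}-\hat U_{j'k}=O(\sqrt{w/n}), \tag{6}
$$
$$
U_{j0}-U_{j'0}=O\big(n^{-1/2}(\|\gamma_{\le p}\|\sqrt w+\|\gamma_I\|)\big). \tag{7}
$$

*Proof.* By (4), $\kappa=\max\{\|Z\|/\sqrt n,\sqrt n/s_{\min}(Z)\}=O(1)$. For every $i$, we have $\|B_i\|\le\kappa^2/n$ and $\|B_iZ'\|\le\kappa/\sqrt n$. Hence $\|B_iS\|$ and $\|e_i\|$ are $O(1)$.

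Put $l=j'-j$ and $H=B_{j'}-B_j$. Since $ZHZ'=M_j-M_{j'}$ is a projection of rank $l$, the matrix $H$ is positive semidefinite of rank $l$, and $\|H\|\le\kappa^2/n$. Also, $Z(e_j-e_{j'})=(M_j-M_{j'})(Z\gamma_I+u_{j'})$, and $u_{j'}$ is independent of the projection. By (2),
$$
\|e_j-e_{j'}\|=O(\|\gamma_I\|+\sqrt{l/n})=O(\sqrt w). \tag{8}
$$

Let the vector $b$ be a function of $Z_j$. Partitioned inversion gives
$$
b'Hb=v'(Z_I'M_jZ_I)^{-1}v,\qquad v=(b_i)_{i\in I}-Z_I'ZB_jb .
$$
The inverse is a diagonal block of $B_{j'}$. Given $Z_j$, the vector $Z_I'ZB_jb$ is $N(0,(b'B_jb)I_l)$. As $\|Hb\|^2\le\|H\|\,b'Hb$, we obtain
$$
\|Hb\|\le\frac{\kappa^2}{n}\Big(\|b_I\|+\frac{\kappa\|b\|}{\sqrt n}\chi_l\Big), \tag{9}
$$
where $\chi_l^2$ is chi-square with $l$ degrees of freedom.

Next we show that
$$
\|He_k\|=O(\sqrt w/n). \tag{10}
$$
Split $e_k$ into three parts according to $\gamma=\gamma_{\le j}+\gamma_I+\gamma_{>j'}$.

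- The part $\gamma_{\le j}-B_kS\gamma_{\le j}$ vanishes if $k\ge j$. Otherwise it is a function of $Z_j$ supported on the first $j$ coordinates, and (9) bounds its contribution by $O(\sqrt l\,n^{-3/2})$.
- The part $\gamma_I-B_kS\gamma_I$ contributes $O(\|\gamma_I\|/n)$, by the operator norm bounds.
- With $k'=k\vee j'$, the last part equals $\gamma_{>k'}-B_kZ'u_{k'}$. Here $H\gamma_{>k'}=0$. The matrix $HB_kZ'$ is independent of $u_{k'}$, has rank at most $l$, and has norm at most $\kappa^3n^{-3/2}$. The contribution is again $O(\sqrt l\,n^{-3/2})$.

Together with (2), this proves (10).

Now regard $f=G_{jk}-G_{j'k}=(e_j-e_{j'})'e_k$ as a function of $Z$. From $\mathrm dB_j=-B_j\,\mathrm dS\,B_j$ we get $\mathrm de_j=-B_j\,\mathrm dS\,e_j$, and so
$$
\mathrm df=-(B_je_k)'\,\mathrm dS\,(e_j-e_{j'})+(He_k)'\,\mathrm dS\,e_{j'}-(e_j-e_{j'})'B_k\,\mathrm dS\,e_k .
$$
Because $\mathrm dS=Z'\,\mathrm dZ+\mathrm dZ'\,Z$,
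$$
\|\nabla f\|\le2\|Z\|\Big[\big(\|B_je_k\|+\|B_k\|\|e_k\|\big)\|e_j-e_{j'}\|+\|He_k\|\|e_{j'}\|\Big]. \tag{11}
$$
By (8) and (10), this is $O(\sqrt{w/n})$. The function $f$ is smooth outside the rank-deficient matrices. These form an algebraic set of codimension at least two, which almost every line parallel to a coordinate axis misses. Thus $f\in W^{1,q}$, and (5) gives the first part of (6).

For $k=0$, we have $B_0=0$, $B_je_0=B_j\gamma_{\le p}$ and $He_0=H\gamma_{\le p}$. Inserting (8) and (9), with $b=\gamma_{\le p}$, into (11) gives (7).

Finally, $\hat U_{jk}=\nu T_{j\vee k}/(\nu_j\nu_k)$, where $T_j=Y'M_jY-\nu_j\sigma_j^2$. Since $Y'M_jY\sim\sigma_j^2\chi^2_{n-j}$, we have $T_j=O(\sqrt n)$ and $\mathbb E(T_j-T_{j'})=\|\gamma_I\|^2$. Moreover,
$$
Y'(M_j-M_{j'})Y=u_{j'}'(M_j-M_{j'})u_{j'}+2u_{j'}'M_jZ\gamma_I+\|M_jZ\gamma_I\|^2 .
$$
The outer terms are scaled chi-square variables, and the middle term is centered normal given $Z_{j'}$. After centering, the three terms are $O(\sqrt l)$, $O(\sqrt n\|\gamma_I\|)$ and $O(\sqrt n\|\gamma_I\|^2)$. Hence $T_j-T_{j'}=O(\sqrt{nw})$. The factor $\nu/(\nu_j\nu_k)$ is at most $C/n$ and changes by at most $Cl/n^2$ when $j$ is replaced by $j'$. As $w(j\vee k,j'\vee k)\le w$, the second part of (6) follows. ∎

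For pairs $\mathbf j=(j,k)$ and $\mathbf j'=(j',k')$, put $w(\mathbf j,\mathbf j')=w(j,j')+w(k,k')$.

**Lemma B.2.** *Suppose that $\|V_{\mathbf j}-V_{\mathbf j'}\|_{L^8}\le b\sqrt{w(\mathbf j,\mathbf j')}$ on $\{0,\dots,p\}^2$. For fixed $\mathbf j_0$ and all $h,\xi>0$,*
$$
\Big\|\max_{w(\mathbf j,\mathbf j_0)\le h}|V_{\mathbf j}-V_{\mathbf j_0}|\Big\|_{L^8}\le Cb\sqrt h,
\qquad
\Big\|\max_{\mathbf j}\big\{|V_{\mathbf j}-V_{\mathbf j_0}|-\xi w(\mathbf j,\mathbf j_0)\big\}\Big\|_{L^2}\le\frac{Cb^2}\xi .
$$

*Proof.* Under $w$, the index set is isometric to a subset of the plane with the $\ell^1$ metric. The set $\{w(\mathbf j,\mathbf j_0)\le h\}$ therefore has $t$-packing number at most $C(h/t^2)^2$ in the metric $\sqrt w$, for $t\le\sqrt{2h}$. The chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the first norm by $Cb$ times the integral of the eighth root of this packing number. The integral is at most $C\int_0^{\sqrt{2h}}(h/t^2)^{1/4}\,dt\le C\sqrt h$.

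Let $V_i^*$ be the first maximum for $h=h_i=2^ib^2/\xi^2$. The second maximum is nonnegative, and its second moment is at most
$$
\mathbb E(V_0^*)^2+\sum_{i\ge1}\mathbb E(V_i^*-\xi h_{i-1})_+^2
\le Cb^2h_0+\sum_{i\ge1}\frac{Cb^8h_i^4}{(\xi h_{i-1})^6}\le\frac{Cb^4}{\xi^2}. \qquad ∎
$$

*Proof of Theorem 1.* By (6) and symmetry, Lemma B.2 applies to $U$ and $\hat U$ with $b=Cn^{-1/2}$. Take $h=2d$. Since $U_{00}=0$ and $\hat U_{00}=O(n^{-1/2})$,
$$
\mathbb E\max_{j,k}\big(|U_{jk}|+|\hat U_{jk}|\big)\le Cn^{-1/2}. \tag{12}
$$
Now use $\rho^2\ge1$, together with $\sum_j|\lambda_j|=1$ on $\mathcal A_p$ and $\sum_j|\lambda_j|\le K+1$ on $\mathcal B_K$. ∎

## Appendix C. Technical details for Section 3

### C.1 The upper bound

For $a\in\mathcal A_p$ and $t\in(0,1)$, let $j_a(t)=\#\{1\le i\le p:a_i<t\}$. This is the quantile function of the probability vector $\lambda$. Hence
$$
W(a):=\rho^2(a)-R(a)=\int_0^1\!\!\int_0^1U_{j_a(t),j_a(t')}\,dt\,dt', \tag{13}
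$$
and the same identity holds for $\hat\rho^2$ and $\hat U$.

**Lemma C.1.** *Let $V$ be as in Lemma B.2. Fix $\bar a\in\mathcal A_p$, $\xi>0$ and a rectangle $T\subseteq(0,1)^2$ of area $|T|$. There is a random variable $\Omega_0\ge0$ with $\|\Omega_0\|_{L^2}\le C|T|b^2/\xi$ such that, for all $a\in\mathcal A_p$,*
$$
\iint_T\big|V_{j_a(t),j_a(t')}-V_{j_{\bar a}(t),j_{\bar a}(t')}\big|\,dt\,dt'\le\xi\|A-\bar A\|_r+\Omega_0 .
$$

*Proof.* We have $j_a(t)\ge i$ if and only if $a_i<t$. By Lemma A.1(iii),
$$
\int_0^1w(j_a(t),j_{\bar a}(t))\,dt=\nu^{-1}\sum_{i\le p}r_i|a_i-\bar a_i|\le C_0\|A-\bar A\|_r .
$$
For each $(t,t')$, form the second maximum in Lemma B.2 with $\mathbf j_0=(j_{\bar a}(t),j_{\bar a}(t'))$ and with $\xi/(2C_0)$ in place of $\xi$. Let $\Omega_0$ be its integral over $T$, and apply Minkowski's inequality. ∎

Write $\psi=\psi_n(K)$, $\Delta(a)=\rho^2(a)-\min_{\mathcal A_K}\rho^2$ and $\hat\Delta(a)=\hat\rho^2(a)-\min_{\mathcal A_K}\hat\rho^2$.

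**Lemma C.2.** *Let $\bar a$ minimize $R$ over $\mathcal A_p$, and let $D_K=\min_{\mathcal A_K}R-R(\bar a)$. Then $D_K\le CK^{-2}$. There is a random variable $\Omega\ge0$ with $\|\Omega\|_{L^2}\le C\psi$ such that*
$$
\big|\min_{\mathcal A_K}\rho^2-\rho^2(\bar a)-D_K\big|\le\Omega, \tag{14}
$$
$$
\Delta(a)\le3\hat\Delta(a)+\Omega,\qquad\hat\Delta(a)\le3\Delta(a)+\Omega\qquad(a\in\mathcal A_K). \tag{15}
$$

*Proof.* Let $v$ be uniform on $[0,1)$ and put $a_i=\lfloor K\bar a_i+v\rfloor/K$. This vector lies in $\mathcal A_K$, has mean $\bar a$, and satisfies $\max_i|a_i-\bar a_i|\le1/K$. Lemma A.1 gives $\mathbb ER(a)=R(\bar a)+\mathbb E\|A-\bar A\|_r^2\le R(\bar a)+CK^{-2}$.

For $a\in\mathcal A_K$, put $z(a)=R(a)-\min_{\mathcal A_K}R$. Since $\bar A$ minimizes a squared norm over a convex set, $\|A-\bar A\|_r^2\le R(a)-R(\bar a)=D_K+z(a)$. Consequently,
$$
\xi\|A-\bar A\|_r\le\xi\sqrt{D_K}+\xi^2/2+z(a)/2 .
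$$
Choose $\xi=1/(n\psi)=\min\{\sqrt{K/n},n^{-1/3}\}$. Each of $1/(n\xi)$, $\xi\sqrt{D_K}$ and $\xi^2$ is then at most $C\psi$. By (13) and Lemma C.1, there is $\Omega_1$ with $\|\Omega_1\|_{L^2}\le C\psi$ such that
$$
|L(a)-L(\bar a)-D_K-z(a)|\le z(a)/2+\Omega_1\qquad(a\in\mathcal A_K)
$$
for both $L=\rho^2$ and $L=\hat\rho^2$. As $\min z=0$, we obtain $|\min_{\mathcal A_K}L-L(\bar a)-D_K|\le\Omega_1$. Both $\Delta(a)$ and $\hat\Delta(a)$ therefore lie between $z(a)/2-2\Omega_1$ and $3z(a)/2+2\Omega_1$. Take $\Omega=8\Omega_1$. ∎

*Proof of Theorem 2.* Since $\rho^2\ge1$ and $\hat\Delta(\hat a_K)=0$, we have $\operatorname{reg}(\hat a_K,\mathcal A_K)\le\Delta(\hat a_K)\le\Omega$. ∎

### C.2 The lower bound

Let $\varepsilon\in(0,1/5]$ and $\tau=\varepsilon^3$, with $5\tau\le d-1$. All processes below have $\operatorname{Var}(y)\le2$. Until $\varepsilon$ is fixed, constants depend only on $\eta$, and $n$ is large in terms of $\eta$ and $\varepsilon$. For an integer $1\le K_0\le\sqrt n$, put
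$$
J=\lceil K_0/2\rceil,\quad N=K_0+J,\quad \ell=\Big\lfloor\frac{\eta n}{2N}\Big\rfloor,\quad g=\frac{\ell\tau^2}{N^2},\quad \delta=\frac\varepsilon{\sqrt\ell}.
$$
Then $3J-1\le N\le3J$, $\ell\asymp n/K_0$ and $N\ell\le p$. Split $\{1,\dots,\nu\}$ into consecutive *segments* $I_1,\dots,I_{N+1}$. The first $N$ have length $\ell$, so the last has length at least $n/2$.

We first build a profile for which merging any two adjacent segments has the same cost. For $s>s'>0$, define
$$
\phi(l,s;l',s')=\frac ls+\frac{l'}{s'}-\frac{(l+l')^2}{ls+l's'}=\frac{l'}{s'}\cdot\frac{s-s'}s\cdot\frac{s-s'}{s+l's'/l}.
$$
This function increases in $l$ and in $s$. If $l\le l'$ and $1\le s'<s\le2$, it lies between $l(s-s')^2/16$ and $l(s-s')^2$. Starting from $s_{N+1}=1$, we can therefore choose $s_N,\dots,s_1$ successively so that
$$
\phi(\ell,s_m;|I_{m+1}|,s_{m+1})=g,\qquad \tau/N\le s_m-s_{m+1}\le4\tau/N. \tag{16}
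$$
Let $r^0$ equal $s_m$ on $I_m$. Write $\|\cdot\|_0=\|\cdot\|_{r^0}$ and $R_0(a)=\|A\|_0^2$, and set
$$
\bar F=\langle1/r^0\rangle,\quad F=\bar F-Jg/\nu,\quad\bar A=\frac1{\bar Fr^0},\quad D=\frac1F-\frac1{\bar F},\quad t^*=\frac1{s_1}\ge1-4\tau .
$$
The sequence $\bar A$ corresponds to some $\bar a\in\mathcal A_p$. Because $\langle A\rangle=1$, every $a$ satisfies
$$
R_0(a)=1/\bar F+\|A-\bar A\|_0^2. \tag{17}
$$

A *pairing* is a choice of $J$ disjoint pairs of adjacent segments. Given a pairing, let $f$ equal the reciprocal of the mean of $r^0$ on each pair, and let $f=1/r^0$ elsewhere. By (16), $\|f\|_0^2=\langle f\rangle=F$. Thus $A=f/F$ defines a member of $\mathcal A_{K_0}$ with $R_0(a)=1/F$. Since $1/2\le F\le\bar F\le1$, we also have
$$
\sqrt D\asymp\tau/K_0. \tag{18}
$$
Both $\bar A$ and the sequences defined by pairings are at least $t^*$. The next lemma shows that all pairings are optimal.

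**Lemma C.3.**

(i) *Every $a\in\mathcal A_{K_0}$ satisfies $R_0(a)\ge1/F+\Theta(a)$, where $\Theta(a)=\langle(t^*-A)_+^2\rangle$.*

(ii) *Every $a\in\mathcal B_{K_0}\setminus\mathcal A_{K_0}$ satisfies $R_0(a)\ge1/F+g/\nu$.*

*Proof.* We claim that a sequence $f$ with at most $k+1$ distinct values satisfies
$$
\|f-1/r^0\|_0^2\ge(N-k)g/\nu. \tag{19}
$$
Replace each $f_i$ by the value of $f$ nearest to $1/r_i^0$, taking the smaller one in a tie. This does not increase the left-hand side, and it groups the segments into at most $k+1$ consecutive runs. On a run $I$, the minimum of $\sum_Ir_i^0(v-1/r_i^0)^2$ over constants $v$ is
$$
\sum_I1/r_i^0-|I|^2\Big/\sum_Ir_i^0 .
$$
This cost is zero for a single segment. Appending $I_{m+1}$ to a run ending with $I_m$ raises it by $\phi(l,s;|I_{m+1}|,s_{m+1})$, where $l\ge\ell$ is the length of the run and $s\ge s_m$ is its mean of $r^0$. The increase is at least $g$. Forming the runs takes at least $N-k$ such steps, which proves (19).

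For $f=FA$, expanding the square gives
$$
\|f-1/r^0\|_0^2=Jg/\nu+F^2\big(R_0(a)-1/F\big). \tag{20}
$$

(i) Since $1/r^0\ge t^*$ and $r^0\ge1$, the left-hand side of (20) is at least $\|f\vee t^*-1/r^0\|_0^2+\langle(t^*-f)_+^2\rangle$. The first term is at least $Jg/\nu$, by (19). The second is at least $\Theta(a)$, because $f\le A$. Now use $F\le1$.

(ii) Here $f$ has two adjacent constant stretches with values $v>v'$, in this order. The $r^0$-weighted means of $1/r^0$ on them satisfy $\mu\le\mu'$. Let $v''$ be the point of $[v',v]$ nearest to $\mu$. Then $|v''-\mu|\le|v-\mu|$ and $|v''-\mu'|\le|v'-\mu'|$. Using $v''$ on both stretches removes a jump without increasing the left-hand side of (20). Apply (19) with $k=K_0-1$. ∎

Next we break the ties by perturbations that are hard to detect. Put $J'=\lceil J/2\rceil$. For $\omega\in\{-1,1\}^{J'}$, let
$$
h^\omega=\sum_{m\le J'}\omega_m\mathbf 1_{I_{3m-1}},\qquad r^\omega=r^0+\delta h^\omega,\qquad R_\omega(a)=\langle r^\omega A^2\rangle .
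$$

**Lemma C.4.** *Each of $r^0$ and $r^\omega$ is the sequence $r$ of a process with independent standard normal regressors, $\sigma^2=1$, $\operatorname{Var}(y)\le1+5\tau$ and $\beta_i^2\le10\tau/n$. The signs of the $\beta_i$ are arbitrary. If $\omega$ and these signs are drawn independently and uniformly, then $\hat\omega_m=\mathbb E[\omega_m\mid X,Y]$ satisfies $\mathbb E\hat\omega_m^2\le C\varepsilon$.*

*Proof.* Given $r$, put $\sigma_i^2=\nu_i^{-1}\sum_{j>i}r_j$. We need
$$
\beta_i^2=\sigma_{i-1}^2-\sigma_i^2=(r_i-\sigma_i^2)/\nu_{i-1}\quad(i\le N\ell),\qquad\beta_i=0\quad(i>N\ell). \tag{21}
$$
The sequence $r^0$ is nonincreasing and equals one on the last $n/2$ or more indices. For it, $r_i-\sigma_i^2\ge(r_i^0-1)/2\ge0$. The perturbation changes $r_i-\sigma_i^2$ by at most $2\delta$, and only in or before $I_{3J'-1}$. There, $r_i^0-1\ge(N+2-3J')\tau/N\ge\tau/3$. For large $n$ we have $\delta\le\tau/12$, so (21) is nonnegative and $1\le r^\omega\le1+5\tau$. The bounds on $\beta_i^2$ and on $\operatorname{Var}(y)=\langle r\rangle$ follow.

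Put $\mu_i=3\sqrt n|\beta_i|\le1$. Flipping $\omega_m$ changes $\mu_i^2$ by at most $C\delta$ on $I_{3m-1}$ and by at most $C\delta\ell/n$ elsewhere. The squares of these changes sum to at most $C\delta^2\ell=C\varepsilon^2$.

Condition on $X$, whose law does not depend on the parameter, and suppose that $\|Z_p\|\le3\sqrt n$. Then $Y$ can be generated from $Y^*\sim N(3\sqrt n(\beta_i)_{i\le p},I_p)$ by adding independent $N(0,I_n-Z_pZ_p'/(9n))$ noise to $Z_pY^*/(3\sqrt n)$. Given $\omega$, the coordinates of $Y^*$ are independent. Relative to the standard normal law $\Phi$, they have densities $f_{\mu_i}$, where $f_\mu(t)=e^{-\mu^2/2}\cosh(\mu t)\ge e^{-1/2}$.

Since $\int f_\mu f_{\tilde\mu}\,d\Phi=\cosh(\mu\tilde\mu)$, the Kullback–Leibler divergence between two such laws is at most
$$
\int\frac{(f_\mu-f_{\tilde\mu})^2}{f_{\tilde\mu}}\,d\Phi\le e^{1/2}\sum_{k\ge1}\frac{(\mu^{2k}-\tilde\mu^{2k})^2}{(2k)!}\le C(\mu^2-\tilde\mu^2)^2 .
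$$
Sum over the coordinates, apply Pinsker's inequality and (4), and average over the other entries of $\omega$. The laws of $(Y,X)$ given $\omega_m=1$ and given $\omega_m=-1$ then have total variation distance at most $C\varepsilon+e^{-n/2}$. This distance equals $\mathbb E|\hat\omega_m|$, which is at least $\mathbb E\hat\omega_m^2$. ∎

For the rest of this subsection, expectations include the prior of Lemma C.4. The fluctuation $W=\rho^2-R_\omega$ has the same order in $n$ and $K_0$ as the regret we want to establish. The next lemma shows that its constant is small, because the signal is weak.

**Lemma C.5.** *Let $a\in\mathcal A_p$ be random, possibly depending on the data and the parameter, and put $\zeta^2=\mathbb E\|A-\bar A\|_0^2$. Then*
$$
\mathbb E|W(a)-W(\bar a)|\le C\sqrt\varepsilon\,\delta(\zeta+\sqrt D)+\tfrac12\mathbb E\Theta(a)+n^{-3/4}.
$$

*Proof.* Let $a^+=a\vee t^*$. Then $j_{a^+}(t)$ equals zero for $t\le t^*$ and $j_a(t)$ for $t>t^*$. Put
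$$
\Lambda=\max_{j\ge1,\,k\ge0}|U_{jk}-U_{0k}|/\sqrt{w(0,j)} .
$$
This is a maximum of at most $n^2$ terms, so (6) with $q=24$ gives $\|\Lambda\|_{L^2}\le Cn^{-5/12}$. By (3), $(t^*-a_i)_+\le(t^*-A_i)_++\langle(t^*-A)_+\rangle$. For $t<t^*$ it follows that
$$
j_a(t)(t^*-t)^2\le\sum_{i\le p}(t^*-a_i)_+^2\le4\nu\Theta(a).
$$
Using (13) and $w(0,j)\le2j/\nu$, we get
$$
|W(a)-W(a^+)|\le C\Lambda\int_0^{t^*}\min\Big\{1,\frac{\sqrt{\Theta(a)}}{t^*-t}\Big\}dt\le C\Lambda\big(n^{-1}+\sqrt{\Theta(a)}\log n\big).
$$
The expectation is at most $\frac12\mathbb E\Theta(a)+Cn^{-5/6}\log^2n$, and the last term is at most $n^{-3/4}$ for large $n$.

By (3), $\bar a\ge t^*$, so $j_{\bar a}$ also vanishes on $(0,t^*]$. In the representation (13) of $W(a^+)-W(\bar a)$, the square $(0,t^*)^2$ therefore contributes nothing. On the rest we apply Lemma C.1, conditionally on the parameter.

- On $(t^*,1)^2$, take $V=U$. Here $|T|\le16\tau^2$ and $b^2=C/n$.
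- On $(t^*,1)\times(0,t^*)$, take $V_{jk}=U_{j0}$. Here $|T|\le4\tau$, and $b^2=C\tau/n$ by (7) and Lemma C.4. The remaining rectangle is symmetric.

Since $\|\cdot\|_{r^\omega}^2\le2\|\cdot\|_0^2$, this gives
$$
\mathbb E|W(a^+)-W(\bar a)|\le C\xi\zeta+C\tau^2/(n\xi).
$$
Take $\xi=\sqrt\varepsilon\,\delta$. Because $\delta^2\ell=\varepsilon^2$ and $\tau=\varepsilon^3$, we have $\tau^2/(n\xi)=\sqrt\varepsilon\,\delta\,\tau\ell/n$. By (18), this is at most $C\sqrt\varepsilon\,\delta\sqrt D$. ∎

*Proof of Theorem 3.* **Step 1: a competitor that knows $\omega$.** For each $m\le J$, pair $I_{3m-1}$ with $I_{3m}$ if $m\le J'$ and $\omega_m=-1$, and with $I_{3m-2}$ otherwise. Let $a^\omega\in\mathcal A_{K_0}$ belong to this pairing. By (17),
$$
R_\omega(a)-R_\omega(\bar a)=\|A-\bar A\|_0^2+\delta\langle h^\omega(A^2-\bar A^2)\rangle. \tag{22}
$$
We have $\|A^\omega-\bar A\|_0^2=D$ and $\Theta(a^\omega)=0$. For $m\le J'$, the value of $(A^\omega)^2$ on $I_{3m-1}$ depends only on $\omega_m$. By (16), it is smaller for $\omega_m=1$ than for $\omega_m=-1$ by at least $\tau/(8N)$. Since $J'\ell\asymp n$, (18) gives a constant $c_1>0$ with
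$$
\mathbb E[R_\omega(a^\omega)-R_\omega(\bar a)]\le D-c_1\delta\sqrt D. \tag{23}
$$

**Step 2: the choice of $K_0$.** By (18), $\sqrt D/\delta\asymp(\varepsilon^4n/K_0^3)^{1/2}$. Put $K_1=\lceil C_1(\varepsilon^4n)^{1/3}\rceil$, where $C_1=C_1(\eta)$ is so large that $\sqrt D\le c_1\delta/2$ when $K_0=K_1$. Now take $K_0=\min\{K,K_1\}$. For large $n$ we then have $\delta\le C\sqrt D$, with $C$ independent of $\varepsilon$.

**Step 3: a bound in expectation.** Let $\check a$ be a rule with values in $\mathcal A_K$, and put $\zeta^2=\mathbb E\|\check A-\bar A\|_0^2$. Conditioning on the data replaces $\omega$ by $\hat\omega$ in (22). As $\check A$ and $\bar A$ are bounded, Lemma C.4 and the Cauchy–Schwarz inequality yield
$$
\mathbb E[R_\omega(\check a)-R_\omega(\bar a)]\ge\zeta^2-C\sqrt\varepsilon\,\delta\zeta. \tag{24}
$$
Define $v\ge0$ by $v^2=\zeta^2-D$ if $K=K_0$, and by $v=\zeta$ if $K>K_0$. In both cases,
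$$
\mathbb E\Theta(\check a)\le v^2,\qquad\zeta\le v+\sqrt D,\qquad\zeta^2-D\ge v^2-\tfrac12c_1\delta\sqrt D .
$$
The first case uses (17) and Lemma C.3(i). The second uses $\bar A\ge t^*$ and Step 2. Combine (23) and (24) with Lemma C.5, applied to $\check a$ and to $a^\omega$. Since $a^\omega\in\mathcal A_K$,
$$
\begin{aligned}
\mathbb E\Delta(\check a)&\ge\mathbb E[\rho^2(\check a)-\rho^2(a^\omega)]\\
&\ge\tfrac12v^2+\tfrac12c_1\delta\sqrt D-C\sqrt\varepsilon\,\delta(v+\sqrt D)-2n^{-3/4}\\
&\ge(\tfrac12c_1-C\sqrt\varepsilon)\,\delta\sqrt D-C\varepsilon\delta^2-2n^{-3/4}.
\end{aligned}
$$
Because $\delta\le C\sqrt D$, we can fix $\varepsilon=\varepsilon(\eta,d)$ so that this is at least $\frac14c_1\delta\sqrt D-2n^{-3/4}$. Now $\delta\sqrt D\asymp(K_0n)^{-1/2}\ge c\psi$ and $\psi\ge n^{-2/3}$. Hence there is $c_2>0$ such that, for $n\ge n_0$, every rule with values in $\mathcal A_K$ satisfies
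$$
\mathbb E\Delta(\check a)\ge3c_2\psi. \tag{25}
$$

**Step 4: a bound in probability.** Let $t\ge6c_2$. Define a rule $\tilde a$ that equals $\check a$ if $\hat\Delta(\check a)\le t\psi$, and $\hat a_K$ otherwise. By (15), we always have $\Delta(\tilde a)\le3t\psi+\Omega$. Also by (15), $\tilde a=\check a$ whenever $\Delta(\check a)\le c_2\psi$ and $\Omega\le t\psi/2$. Therefore
$$
\Delta(\tilde a)\le c_2\psi+4t\psi\,\mathbf 1\{\Delta(\check a)>c_2\psi\}+7\Omega\,\mathbf 1\{\Omega>t\psi/2\}.
$$
The last term has mean at most $14\,\mathbb E\Omega^2/(t\psi)$, which is at most $c_2\psi$ for a large constant $t$. Applying (25) to $\tilde a$ gives $\mathbb P(\Delta(\check a)>c_2\psi)\ge c_2/(4t)$ under the prior, and thus under some process in its support. Finally, the null predictor is a candidate, so $\min_{\mathcal A_K}\rho^2\le\operatorname{Var}(y)\le2$. Hence $\operatorname{reg}(\check a,\mathcal A_K)\ge\log(1+\Delta(\check a)/2)$. ∎

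### C.3 The corollaries

We keep the value of $\varepsilon$ fixed above.

*Proof of Corollary 4.* The regret of the minimizer is at most $2\sup_{\mathcal B_K}|\hat\rho^2-\rho^2|$, so (12) gives the upper bound.

For the lower bound, take $n$ so large that $K_0=K$. Then $g/\nu$ stays away from zero, while $|R_\omega-R_0|\le\delta R_0$ and $\delta\to0$. By Lemma C.3(ii) and (12), with probability tending to one, all $a\in\mathcal B_K\setminus\mathcal A_K$ have regret at least a positive constant. This holds uniformly over the support of the prior.

Given $\check a$, replace it by $(1,\dots,1)$ whenever it is not monotone, and apply the proof of Theorem 3 to the new rule. Outside an event of vanishing probability, regret at least $cn^{-1/2}$ for the new rule relative to $\mathcal A_K$ implies the same for $\check a$ relative to $\mathcal B_K$. ∎

*Proof of Corollary 5.* Apply (15), and apply (14) for both $K$ and $p$. This gives $\mathbb E\operatorname{reg}(\hat a_K,\mathcal A_p)\le CK^{-2}+C\psi_n(K)$. The upper bound follows because $(Kn)^{-1/2}=(K^{-2})^{1/4}(n^{-2/3})^{3/4}$.

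For the lower bound, let $c_3$ be a small constant. If $K\le c_3n^{1/3}$, use the process with profile $r^0$ and $K_0=K$. Then $D_K=D\ge cK^{-2}$, whereas $\psi_n(K)\le c_3^{3/2}K^{-2}$. By (14), $\min_{\mathcal A_K}\rho^2-\min_{\mathcal A_p}\rho^2\ge D/2$ with probability at least $1/2$. Since $\min_{\mathcal A_p}\rho^2\le2$, the expected regret is at least $cK^{-2}$. If $K>c_3n^{1/3}$, apply Theorem 3 with $p$ in place of $K$. ∎

## Appendix D. Technical details for Section 4

*Proof of Corollary 6.* Given the training sample, the prediction error is $N(0,\rho^2(\hat a_K))$. The coverage probability is thus $2\Phi(Qt)-1$ with $t=\hat\rho(\hat a_K)/\rho(\hat a_K)$. It differs from $1-\alpha$ by at most $Q|t-1|\le Q|t^2-1|$. Moreover,
$$
\Big|\frac{\min_{\mathcal A_K}\hat\rho}{\min_{\mathcal A_K}\rho}-1\Big|\le\sup_{\mathcal A_K}\Big|\frac{\hat\rho^2}{\rho^2}-1\Big| .
$$
Both claims follow from Theorem 1. ∎

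*Proof of Corollary 7.* Use the process with profile $r^0$ and $K_0=2$. By Lemma C.3, $\min_{\mathcal B_2}R=R(\bar a)+D$, where $D\ge c$ and $R(\bar a)\le2$. We have
$$
\hat\rho^2(\hat a_p)\le R(\bar a)+\max_{j,k}|\hat U_{jk}|,\qquad\min_{\mathcal B_2}\rho^2\ge R(\bar a)+D-9\max_{j,k}|U_{jk}| .
$$
Apply (12) and Markov's inequality. ∎
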